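# A SHORT PROOF OF THE SENSITIVITY THEOREM FOR NON-ORTHOGONAL JOINT DIAGONALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of Afsari's theorem on the first-order response of a non-orthogonal joint diagonalizer to noise, and of the accompanying bound. The theorem concerns real symmetric matrices with modulus of uniqueness less than one, and solutions of the stationarity equation near an exact diagonalizer. One algebraic identity puts that equation in the form $X=t\Psi(X,t)$, where $t$ is the noise level. Existence, local uniqueness and the expansion, with an $O(t^2)$ error, are all read from this form. No derivative is computed and the implicit function theorem is not used. Two examples show that neither the assumption on the modulus nor the locality can be dropped.

***Index Terms*—** Joint Diagonalization, Sensitivity Analysis, Modulus of Uniqueness, Fixed Point

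## 1. INTRODUCTION

Several methods of blind source separation and tensor decomposition start from real symmetric $n\times n$ matrices, $n\ge2$, of the form

$$C_i=A\Lambda_iA^T,\qquad 1\le i\le N, \tag{1}$$

with $A$ non-singular and each $\Lambda_i$ diagonal. A non-singular $B$ that makes every $BC_iB^T$ diagonal solves the Exact Joint Diagonalization (EJD) problem. The matrices $\Pi DA^{-1}$, with $\Pi$ a permutation and $D$ non-singular and diagonal, always do so. The solution is called unique if there are no others. With noise, the data become

$$C_i(t)=A\Lambda_iA^T+tN_i,\qquad N_i=N_i^T, \tag{2}$$

and one asks how far the joint diagonalizer moves.

Cardoso [3] answered this for orthogonal diagonalizers, a case we do not revisit. The Non-Orthogonal Joint Diagonalization (NOJD) case is the main result of Afsari [1, Theorem 4 and (16)], with the derivation given in [2]. Kuleshov, Chaganty and Liang [5] build on that expansion by citing it. Cai and Li [6] and He and Kressner [7] bound errors for other notions of approximate diagonalizer.

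The established argument is a perturbation analysis of stationary points. It has two stages: one must know that the diagonalizer is differentiable in $t$, which is the job of the implicit function theorem, and one then differentiates a quartic matrix equation. (This account rests on [1], on the summaries in [5, 6] and on our recollection of [2], whose text we did not have at hand.)

We replace both stages by one substitution. The stationarity equation is a sum of products of two factors. We write the first factor exactly as a multiple of the unknown plus a multiple of $t$, and leave the second untouched. The result is a linear system with variable coefficients, with no remainder to estimate.

The ingredients are classical. Writing an increment as a variable coefficient times the displacement is Carathéodory's device [8], and $x=t\psi(x)$ is the equation of Lagrange inversion. The $2\times2$ systems at $t=0$ are those of [1], and the same Gram matrices occur in the algorithm of Ziehe et al. [4]. Our contribution is the proof that this combination yields.

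Section 2 states the stationarity equation and Section 3 treats uniqueness. Section 4 contains the main theorem and its proof, and Section 5 gives the examples.

## 2. THE NOJD EQUATION

Let $X^\circ=X-\operatorname{diag}(X)$, and let $\mathcal Z$ be the space of $n\times n$ matrices with zero diagonal. As in [1], a non-orthogonal joint diagonalizer of the set (2) is a non-singular $B$ with

$$\sum_{i=1}^N\Big(\big(BC_i(t)B^T\big)^\circ\,BC_i(t)B^T\Big)^\circ=0. \tag{3}$$

This says that the cost $\sum_i\|(BC_i(t)B^T)^\circ\|_F^2$ is stationary in every direction $YB$ with $Y\in\mathcal Z$. Permuting the rows of $B$ preserves (3). Rescaling them need not, so our proof treats scale explicitly.

## 3. UNIQUENESS FOR EJD

Let $\lambda_k\in\mathbb R^N$ be the vector with entries $[\Lambda_1]_{kk},\dots,[\Lambda_N]_{kk}$.

**Definition 1** ([1]). *For $k\ne l$ put*

$$\rho_{kl}=\frac{\langle\lambda_k,\lambda_l\rangle}{\|\lambda_k\|\,\|\lambda_l\|},$$

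*with $\rho_{kl}=1$ if either vector is zero. The modulus of uniqueness is $|\rho|=\max_{k\ne l}|\rho_{kl}|$.*

Thus $|\rho|<1$ means that any two of the $\lambda_k$ are linearly independent. The next result is [1, Theorem 2] and is classical in tensor decomposition; see [9]. We include a proof for completeness and claim no novelty for it.

**Theorem 1.** *The EJD problem for (1) has a unique solution if and only if $|\rho|<1$.*

*Proof.* Suppose $|\rho|<1$, let $B$ be a solution, and put $P=BA$. Then $P\Lambda_i=D_iP^{-T}$ with $D_i$ diagonal. With $d_k=([D_i]_{kk})_{i=1}^N$, the $(k,l)$ entries give

$$P_{kl}\,\lambda_l=[P^{-T}]_{kl}\,d_k .$$

So $\lambda_l$ is a multiple of $d_k$ whenever $P_{kl}\neq0$, and this can happen for at most one $l$ in each row. Being non-singular, $P$ is a scaled permutation.

If $|\rho|=1$, choose $k\ne l$ and $(x,y)\ne(0,0)$ with $x\lambda_l+y\lambda_k=0$ and $|xy|<1$. Let $P$ agree with $I$ except that $P_{kl}=x$ and $P_{lk}=y$. Then $P$ is non-singular and is not a scaled permutation, yet every $P\Lambda_iP^T$ is diagonal. ∎

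## 4. SENSITIVITY RESULTS

### 4.1. Sensitivity of the NOJD Problem

Put $E_i=A^{-1}N_iA^{-T}$ and

$$\mathcal T=-\sum_{i=1}^NE_i^\circ\Lambda_i,\qquad 
M_{kl}=\begin{bmatrix}\|\lambda_l\|^2&\langle\lambda_k,\lambda_l\rangle\\ \langle\lambda_k,\lambda_l\rangle&\|\lambda_k\|^2\end{bmatrix}.$$

When $|\rho|<1$, put also $\alpha=\max_{k\ne l}\big(\|\lambda_k\|^{-2}+\|\lambda_l\|^{-2}\big)$. These are the $\mathcal T$, $M_{kl}$ and $\alpha$ of [1], which expresses the last two through $\gamma_{kl}=\|\lambda_k\|\|\lambda_l\|$ and $\eta_{kl}=\|\lambda_k\|/\|\lambda_l\|$.

**Theorem 2.** *Let $C_i(t)$ be as in (2), with $|\rho|<1$. Exactly one $\Delta\in\mathcal Z$ satisfies*

$$M_{kl}\begin{bmatrix}\Delta_{kl}\\ \Delta_{lk}\end{bmatrix}=\begin{bmatrix}\mathcal T_{kl}\\ \mathcal T_{lk}\end{bmatrix},\qquad 1\le k<l\le n, \tag{4}$$

*and it has the following properties.*

**(a)** *There are $r,\delta>0$ such that, for $|t|\le\delta$, equation (3) has exactly one solution $B(t)=(I+X)A^{-1}$ with $X\in\mathcal Z$ and $\|X\|_F\le r$. It satisfies*

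$$B(t)=(I+t\Delta)A^{-1}+O(t^2). \tag{5}$$

**(b)** *Any family of solutions of (3) that tends to an exact joint diagonalizer of (1) as $t\to0$ satisfies (5), after its rows are permuted and rescaled.*

**(c)** *If $\mathcal T=0$ then $\Delta=0$. Otherwise*

$$\|\Delta\|_F<\frac{\alpha}{1-\rho^2}\,\|\mathcal T\|_F. \tag{6}$$

*Proof.* Write $B=PA^{-1}$ with $P=I+X$, and let $G_i=BC_i(t)B^T=P(\Lambda_i+tE_i)P^T$. Then

$$G_i^\circ=(X\Lambda_iP^T+\Lambda_iX^T)^\circ+t\,(PE_iP^T)^\circ .$$

Substitute this for the first factor in (3). The equation becomes, exactly,

$$L_{X,t}(X)=t\,T_{X,t}, \tag{7}$$

where

$$L_{X,t}(Y)=\sum_i\big((Y\Lambda_iP^T+\Lambda_iY^T)^\circ\,G_i\big)^\circ,\qquad 
T_{X,t}=-\sum_i\big((PE_iP^T)^\circ\,G_i\big)^\circ. \tag{8}$$

We regard $L_{X,t}$ as a linear map of $\mathcal Z$ to itself. Both it and $T_{X,t}$ are polynomial in $(X,t)$.

At $(X,t)=(0,0)$ we have $P=I$ and $G_i=\Lambda_i$, so

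$$T_{0,0}=\mathcal T,\qquad [L_{0,0}(Y)]_{kl}=\langle Y_{kl}\lambda_l+Y_{lk}\lambda_k,\ \lambda_l\rangle\quad(k\ne l).$$

Hence $L_{0,0}(\Delta)=\mathcal T$ is the system (4). Each $M_{kl}$ is the Gram matrix of two independent vectors, so $L_{0,0}$ is invertible and $\Delta$ is uniquely determined. Near $(0,0)$, equation (7) is therefore equivalent to

$$X=t\,\Psi(X,t),\qquad\text{where }\ \Psi(X,t)=L_{X,t}^{-1}(T_{X,t})\ \text{ and }\ \Psi(0,0)=\Delta. \tag{9}$$

*(a)* Choose $0<r<1$ so that $L_{X,t}$ is invertible for $\|X\|_F\le r$, $|t|\le r$. On this compact convex set $\Psi$ is rational without poles, so some $c\ge1$ is both a bound and a Lipschitz constant for it. For $|t|\le\delta=r/c$, the map $X\mapsto t\Psi(X,t)$ sends the ball $\|X\|_F\le r$ of $\mathcal Z$ into itself, with Lipschitz constant at most $r<1$. By the contraction principle it has exactly one fixed point, and $I+X$ is non-singular because $r<1$. Now (9) gives $X=O(t)$, and then

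$$X-t\Delta=t\big(\Psi(X,t)-\Psi(0,0)\big)=O(t^2). \tag{10}$$

*(b)* By Theorem 1, after a row permutation the family tends to $D_0A^{-1}$ with $D_0$ non-singular and diagonal. For small $t$, write it as $D(I+X)A^{-1}$, with $D\to D_0$ diagonal and $X\to0$ in $\mathcal Z$. Multiplying (3) by $D^{-1}$ on the left and $D^{-3}$ on the right gives

$$\sum_i(G_i^\circ\,D^2G_iD^{-2})^\circ=0.$$

So (7) holds with $G_i$ replaced by $D^2G_iD^{-2}$ in (8). At $(X,t)=(0,0)$ this factor is still $\Lambda_i$, whatever $D$ is. Thus $X=t\Psi(X,t,D)$, where $\Psi$ is rational without poles near $(0,0,D_0)$ and $\Psi(0,0,D)=\Delta$. Again $X=O(t)$, and (10) follows as before.

*(c)* The $2\times2$ matrix $M_{kl}^{-1}$ is positive definite, so

$$\|M_{kl}^{-1}\|_2<\operatorname{tr}M_{kl}^{-1}=\frac{\|\lambda_k\|^{-2}+\|\lambda_l\|^{-2}}{1-\rho_{kl}^2}\le\frac{\alpha}{1-\rho^2}.$$

Apply this to (4), square, and sum over $k<l$. ∎

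### 4.2. Role of the Assumptions

The statement of [1, Theorem 4] leaves implicit the assumption $|\rho|<1$ and the choice of a solution near an exact diagonalizer. Section 5 shows that both are needed.

What remains true for $|\rho|=1$ also follows from (7), which holds for every square $X$ and every $\rho$. Suppose a family of solutions has the form $(I+t\Delta)A^{-1}+o(t)$ with $\Delta\in\mathcal Z$. Dividing (7) by $t$ and letting $t\to0$ gives $L_{0,0}(\Delta)=\mathcal T$, which is (4).

The two sources of difficulty identified in [1] appear separately in (6). Near non-uniqueness enters through $1-\rho^2$. The conditioning of $A$ enters through

$$\|\mathcal T\|_F\le\|A^{-1}\|_2^2\sum_i\|N_i\|_F\|\Lambda_i\|_2 .$$

## 5. EXAMPLES

Take $n=N=2$ and $A=I$, and let $g_{kl}\in\mathbb R^2$ list the $(k,l)$ entries of the two matrices $BC_i(t)B^T$. Then (3) says that $g_{12}$ is orthogonal to both $g_{11}$ and $g_{22}$.

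*The expansion can fail when $|\rho|=1$.* Let

$$C_1(t)=I,\qquad C_2(t)=t\begin{bmatrix}1&1\\1&-1\end{bmatrix},$$

so that $\lambda_1=\lambda_2=(1,0)$. At a solution of (3), either $g_{12}=0$ or the vectors $g_{11},g_{22}$ are dependent. For $t\ne0$, each alternative is a closed condition on $B$ that does not depend on $t$ or on the order and scale of the rows. Both fail at $B=I$, where $g_{12}=(0,t)$, $g_{11}=(1,t)$ and $g_{22}=(1,-t)$. Hence a fixed neighborhood of $A^{-1}$ contains no solution for any $t\neq0$, even after permutation and rescaling.

*Equation (3) can have distant solutions.* Let $\lambda_1=(1,0)$, $\lambda_2=(0,1)$ and $N_1=N_2=0$, so that $\rho=0$. For

$$B=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$$

we get $g_{11}=g_{22}=(1,1)$ and $g_{12}=(1,-1)$. This $B$ solves (3) but is not a scaled permutation, so (5) cannot hold for all solutions.

## 6. CONCLUSIONS

When $|\rho|<1$, the NOJD equation near an exact diagonalizer is equivalent to $X=t\Psi(X,t)$. The factor $t$ makes this a contraction, and the value $\Psi(0,0)$ is Afsari's sensitivity matrix. The bound on that matrix is the trace of an inverse $2\times2$ Gram matrix. Beyond linear algebra, the proof needs only the contraction principle and the Lipschitz continuity of a rational function away from its poles.
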